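\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Integrating Log-Concave Functions with Polynomial Potentials Deterministically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic quasi-polynomial time approximation scheme for $\int_{\R^n}e^{-V}$, where $V$ is an arbitrary convex polynomial of fixed degree, and for the volume of the convex body $\{V\le0\}$. Nothing is assumed about the sparsity of $V$, the strength of its interactions or its condition number. The algorithm minimizes a free energy over low-degree polynomials in Gaussian noise. Its analysis rests on a Bernstein inequality: when the measure proportional to $e^{-V}$ is isotropic, every polynomial $f$ of fixed degree satisfies $\|\nabla f\|_2\le(\log n)^{O(1)}\|f\|_2$. In particular, the Hessian of $V$ has polylogarithmic norm at a typical point. To our knowledge, no deterministic approximation scheme running in time $2^{o(n)}$ had been published for this class, even in degree four.
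\end{abstract}

\section{Introduction}

This paper is about computing $\int_{\R^n}e^{-V(x)}dx$ to a prescribed relative accuracy, without random bits, when $V$ is convex and $n$ is large.

With random bits the problem is well understood. Dyer, Frieze and Kannan \cite{DFK} approximate the volume of any convex body in polynomial time, and their method extends to log-concave integrands \cite{LV}. A deterministic algorithm which only queries the body needs exponentially many queries even for a crude estimate \cite{BF}. In that model, a factor $(1+\epsilon)^n$ can be reached in time $(1/\epsilon)^{O(n)}$ \cite{DV}. Fast deterministic algorithms therefore have to exploit some structure in the integrand.

Gamarnik and Smedira \cite{GS} used correlation decay to integrate, in quasi-polynomial time, a product of nearly constant potentials on a hypergraph of bounded degree. They asked for deterministic counterparts of the randomized integration schemes. They also asked what correlation decay should mean for a function with no underlying graph. Other recent schemes likewise need weak interactions \cite{Bar,YZ}, or apply to sparse polytopes which have been truncated \cite{GS2,BR,GN}. For general polytopes, Tandon \cite{Tan} fits polynomial maps of a Gaussian vector and obtains an approximation factor exponential in $n$. For sublevel sets of homogeneous polynomials there are convergent deterministic hierarchies \cite{Las,HL}, for which we know of no subexponential guarantee at a fixed relative error. Even the \emph{minimization} of convex polynomials was only recently shown to be possible in polynomial time \cite{SSW}.

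We give a quasi-polynomial scheme for every convex polynomial $V$ of fixed degree. This class is invariant under affine maps, so it has no useful graph and no small parameter. Examples include lattice field theories and multi-matrix models with convex polynomial action. The corresponding convex bodies include all sections of $\ell_d$ balls and of Schatten $d$-balls, for even $d$.

We write a sample $X$ from $e^{-V}$ as the endpoint of a Brownian motion with an optimally chosen drift. What decays in our setting is the correlation of $X$ with Hermite polynomials in the Brownian noise, so that degree plays the role of graph distance. As a result, the optimal drift can be replaced by a polynomial of polylogarithmic degree, and the best such polynomial is found by convex programming. To prove the decay we must bound the derivatives of $V$ at a typical point. The difficulty is that a log-concave measure can lie very close to a curved hypersurface, as the uniform measure on a ball does, and no affine map removes this degeneracy. Our main structural result, Theorem \ref{bernstein}, shows that it cannot occur for polynomial potentials.

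Several ingredients are borrowed. The variational formula is due to F\"ollmer and to Bou\'e and Dupuis \cite{Fol,BD,Leh}. The process is a time change of Eldan's stochastic localization \cite{Eld}, and its first derivative in the noise was studied in \cite{MS}. The recursion in Lemma \ref{drift} is akin to the Appell recursion used in \cite{BK}, and the $L^p$ approximation in Proposition \ref{control} follows the heat smoothing argument of Mendel and Naor \cite{MN}. Our theorem does not contain that of \cite{GS}, whose potentials live on a box and need not be log-concave. The exponent in our running time grows quickly with the degree, and we leave open whether polynomial time is possible.

Section \ref{model} states the results, and Section \ref{prelim} collects preliminary facts. Section \ref{sec-bern} proves the Bernstein inequality, from which Section \ref{sec-decay} derives the decay of correlations. Section \ref{sec-alg} gives the algorithm, and Section \ref{sec-vol} passes from integrals to volumes.

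\section{Model and the results}\label{model}

Fix $d\ge2$. The input is a polynomial $V:\R^n\to\R$ of degree at most $d$, with rational coefficients of total bit length $L$. We are promised that $V$ is convex and that
\[Z(V)=\int_{\R^n}e^{-V(x)}dx\]
is finite. In the language of \cite{GS}, the integrand is a product of edge potentials, one for each monomial. The hypergraph may be complete, and only the product has to be log-concave.

\begin{theorem}[Main Result]\label{main}
For every $d$ there are a constant $C$ and a deterministic algorithm which, given $V$ and $\epsilon\in(0,1/2)$, computes $\log Z(V)$ to additive error $\epsilon$ in
\[L^C\exp\big(C\log^C(n/\epsilon)\big)\]
bit operations.
\end{theorem}

\begin{theorem}[Volumes]\label{volume}
Suppose that $V(0)<0$ and that $\{V\le0\}$ is bounded. Then $\log\Vol\{V\le0\}$ can be computed deterministically to additive error $\epsilon$, with a running time of the same form.
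\end{theorem}

Let $\mu$ be the probability measure with density $e^{-V}/Z(V)$, and let $X\sim\mu$. We call $V$ \emph{well placed} if $|\E X|\le1$ and $\frac12I\preceq\Cov(X)\preceq2I$. An affine change of variables always achieves this.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|F\|_p=(\E|F|^p)^{1/p}$. A \emph{flattening} of a $k$-tensor is its arrangement as an $n^i\times n^{k-i}$ matrix, with $0<i<k$. Square brackets denote contraction of tensors. Let $\cN(x)$ be one plus the largest operator norm of a flattening of $\nabla^kV(x)$, over $2\le k\le d$.

\begin{theorem}[Bernstein Inequality]\label{bernstein}
Let $n\ge2$, and let $V$ be a well placed convex polynomial of degree at most $d$ with real coefficients. Every polynomial $f$ of degree at most $m$ satisfies
\begin{equation}\label{eq-bern}
\|\nabla f(X)\|_2\le C(\log n)^C\|f(X)\|_2,\qquad C=C(d,m).
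\end{equation}
Moreover, $\|\cN(X)\|_p\le C(p\log n)^C$ for all $p\ge1$, with $C=C(d)$.
\end{theorem}

Log-concavity alone is far from sufficient here. The uniform measure on the ball of radius $\sqrt{n+2}$ is isotropic, yet $f=|x|^2-n$ has $\|f\|_2\le2$ and $\|\nabla f\|_2=2\sqrt n$.

Below, $C$ and $c$ are positive constants which depend only on $d$ and $m$ and may change from line to line. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$ uniformly in $V$. Adding a new variable $t$ and the term $t^2/2$ to $V$ multiplies $Z(V)$ by $\sqrt{2\pi}$. So until Section \ref{sec-vol} we may assume that $n$ is large and that $\epsilon\ge1/n$.

\section{Preliminary Results}\label{prelim}

The first lemma is what separates convex polynomials from other convex functions. A sharper form of its Hessian bound appears in \cite{ACZ}.

\begin{lemma}\label{doubling}
Let $q$ be a convex polynomial of degree at most $d$, and put $\phi_x(a)=q(x+a)-q(x)-\ip{\nabla q(x)}a$. The coefficients of $t\mapsto\phi_x(ta)$ are at most $C\phi_x(a)$ in absolute value. In particular,
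\[a^T\nabla^2q(x)a\le C\phi_x(a),\qquad\phi_x(ta)\le C(1+|t|)^d\phi_x(a).\]
Furthermore, $\phi_x(a+b)+\phi_{x+b}(a)\le C(\phi_x(a)+\phi_x(b))$.
\end{lemma}

\begin{proof}
The coefficients of a univariate polynomial of degree at most $d$ are bounded by $C$ times its maximum modulus on $[0,1]$. Since $0\le\phi_x(ta)\le\phi_x(a)$ on that interval, the first claim follows. By convexity, for $t\in[0,1]$,
\[0\le\phi_x(b+ta)\le\tfrac12\phi_x(2b)+\tfrac12\phi_x(2ta)\le C(\phi_x(a)+\phi_x(b)).\]
Deleting the constant and linear terms of this polynomial in $t$ leaves $\phi_{x+b}(ta)$.
\end{proof}

Let $G$ be a standard Gaussian vector. The matrix $\E\nabla^2V(G)$ is positive definite, since otherwise $V$ would be affine in some direction and $Z(V)$ would be infinite. Lemma \ref{doubling} with $q=V$ gives
\begin{equation}\label{growth}
a^T\E\nabla^2V(G)\,a\le C\big(\phi_0(a)+\E\phi_0(G)\big).
\end{equation}
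Thus $V$ grows at least quadratically, as was shown in \cite{SSW}.

We next recall the F\"ollmer process \cite{Fol,Leh,MS}. Put $W(x)=V(x)-|x|^2/2$. For $0\le s<1$ let
\[\mu_{s,y}(dx)\propto\exp\Big(-W(x)-\frac{|x-y|^2}{2(1-s)}\Big)dx,\qquad b(s,y)=-\int\nabla W\,d\mu_{s,y}.\]
Given a Brownian motion $B$ with filtration $(\F_s)$, solve
\[dY_s=b(s,Y_s)\,ds+dB_s,\qquad Y_0=0.\]
A solution started from $y$ at time $s$ has law $\mu_{s,y}$ at time $1$. We may therefore take $X=Y_1$. Write $\E_s$ for expectation given $\F_s$, and put
\[u_s=b(s,Y_s)=-\E_s\nabla W(X),\qquad\Sigma_s=\Cov(\mu_{s,Y_s}),\qquad P_s=\frac{\Sigma_s}{1-s}.\]
Then
\begin{equation}\label{sde}
\nabla b(s,Y_s)=\frac{P_s-I}{1-s},\qquad d\Sigma_s=\frac{\kappa_s[dB_s]}{1-s}-\frac{\Sigma_s^2}{(1-s)^2}\,ds,
\end{equation}
where $\kappa_s$ is the third central moment tensor of $\mu_{s,Y_s}$.

By the Brascamp--Lieb inequality, $\mu_{s,y}$ has Poincar\'e constant at most $(1-s)/s$, so $\nabla b\preceq I/s$. By \eqref{growth}, $b$ grows at most linearly in $y$ for $s\le1/2$. All $y$-derivatives of $b$ extend continuously to $s=1$. Hence the equation can be solved for every continuous path $B$, and $Y$ is a smooth function of that path. We let $J_{s,t}$ be the Jacobian of $Y_t$ with respect to $Y_s$.

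For an adapted process $v$ with finite moments, define
\[\cE(v)=\E\Big[W\Big(B_1+\int_0^1v_s\,ds\Big)+\frac12\int_0^1|v_s|^2ds\Big].\]
The variational formula \cite{Fol,BD,Leh} states that
\begin{equation}\label{variational}
\min_v\cE(v)=\cE(u)=\frac n2\log(2\pi)-\log Z(V).
\end{equation}
The functional $\cE$ is convex, because $V$ is convex and $\int|v|^2-|\int v|^2$ is a nonnegative quadratic form.

We use Klartag's theorem \cite{Kla}: a log-concave measure with covariance $\Sigma$ has Poincar\'e constant at most $C\|\Sigma\|\log n$. The logarithm has since been removed \cite{BKL,BK}, but we do not need this. The next lemma is a standard type of estimate \cite{Eld,KL}.

\begin{lemma}\label{covariance}
Let $V$ be well placed. Let $\tau$ be the minimum of $1/2$ and the first time that $\Sigma_s$ has an eigenvalue outside $(1/4,4)$. Then $\PP(\tau\le s)\le2ne^{-c/(s\log n)}$ for $s\le c$. The random variable $\Gamma=C\log n+1/\tau$ bounds the Poincar\'e constants of all the $\mu_{s,Y_s}$, and
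\[\|\Gamma\|_p\le Cp\log^2n,\qquad\|J_{s,t}\|\le C\Gamma.\]
\end{lemma}

\begin{proof}
Before time $\tau$ the Poincar\'e constant is at most $C\log n$. Applying this to centered quadratic forms gives $|\kappa_s[e]|^2\le C\log n$ for unit vectors $e$. Equivalently, $\sum_i\kappa_s[e_i]^2\preceq C(\log n)I$. For $s\le c$, the event $\tau\le s$ forces the stopped martingale part $M$ of $\Sigma$ to reach norm $1/8$ by time $s$. It\^o's formula for $\tr e^{\pm\lambda M}$ gives the stated tail bound, and hence the moments of $\Gamma$. After time $\tau$ the Poincar\'e constant is at most $1/\tau$. Finally, $\nabla b(s,Y_s)\preceq\min(4\Gamma,1/s)I$, so $\|J_{s,t}\|\le4e\Gamma$.
\end{proof}

\section{The Bernstein Inequality}\label{sec-bern}

Until Subsection \ref{sub-gradient} we replace the hypothesis that $V$ is well placed by
\begin{equation}\label{strong}
W\text{ is convex},\qquad\Cov(X)\succeq I/\kappa,
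\end{equation}
where $\kappa\ge1$. We let $\phi$ be as in Lemma \ref{doubling} with $q=W$, and we write $K$ for quantities bounded by $(\kappa\log n)^C$.

The Brascamp--Lieb inequality now bounds the Poincar\'e constant of $\mu_{s,y}$ by $1-s$. So $0\preceq P_s\preceq I$, $\nabla b\preceq0$ and $\|J_{s,t}\|\le1$. We have $\E_sJ_{s,1}=P_s$, because both are the derivative in $y$ of the mean of $\mu_{s,y}$. By \eqref{sde}, the drift of $P_s$ is $(P_s-P_s^2)/(1-s)\succeq0$, so $\E_sP_t\succeq P_s$ for $s\le t$.

Let $\Pi_\delta$ be the orthogonal projection onto the eigenvectors of $P_{1-2\delta^2}$ with eigenvalue at least $1-\delta$. Informally, these are the directions in which $X$ can move freely at scale $\delta$. We will show that if $f(X)$ is small, then \emph{all} derivatives of $f$ nearly vanish on these directions, whereas no constant tensor does.

\subsection{Perturbing the Process}

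Fix a time $\sigma$. We allow $\F_\sigma$ to contain extra random variables, as long as it stays independent of the increments of $B$ after $\sigma$. For an adapted, absolutely continuous process $(w_s)_{\sigma\le s\le1}$ with finite moments, put
\[Q_\sigma(w)=\E\Big[w_1^T\nabla^2W(X)w_1+\int_\sigma^1|\dot w_s|^2ds\Big],\qquad
R_\sigma(w)=\E\Big[\phi_X(w_1)+\int_\sigma^1|\dot w_s|^2ds\Big].\]

\begin{lemma}\label{energy}
(a) If $\sigma=1-2\delta^2$, then $\|(I-\Pi_\delta)w_1\|_2^2\le8\delta\,Q_\sigma(w)$.

(b) If $e$ is $\F_\sigma$-measurable, then $Q_\sigma(J_{\sigma,\cdot}\,e)\le\|e\|_2^2/(1-\sigma)$.

(c) If $Y'$ is another solution, driven by the same increments after time $\sigma$, then $R_\sigma(Y'-Y)\le\|Y'_\sigma-Y_\sigma\|_2^2/(1-\sigma)$.
\end{lemma}

\begin{proof}
Let $z_s=J_{\sigma,s}e$. Differentiating $u_s=-\E_s\nabla W(X)$ gives $\dot z_s=-\E_s[\nabla^2W(X)z_1]$. The bilinear form associated with $Q_\sigma$ therefore satisfies
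\[Q_\sigma(w,z)=\E\Big\langle w_1-\int_\sigma^1\dot w_s\,ds,\ \nabla^2W(X)z_1\Big\rangle=-\E\ip{w_\sigma}{\dot z_\sigma}=\frac{\E\ip{w_\sigma}{(I-P_\sigma)e}}{1-\sigma}.\]
Taking $w=z$ proves (b).

Taking $e=w_\sigma$ gives $Q_\sigma(w,z)=Q_\sigma(z)$, so $Q_\sigma(z)\le Q_\sigma(w)$ by Cauchy--Schwarz. For $\sigma=1-2\delta^2$ this implies $\delta\|(I-\Pi_\delta)w_\sigma\|_2^2\le2\delta^2Q_\sigma(w)$. Since also $\|w_1-w_\sigma\|_2^2\le2\delta^2Q_\sigma(w)$, we obtain (a).

For (c), let $w=Y'-Y$ and $g=\nabla W(Y'_1)-\nabla W(X)$, so that $\dot w_s=-\E_sg$. The same computation gives
\[\E\ip{w_1}g+\E\int_\sigma^1|\dot w_s|^2ds=-\E\ip{w_\sigma}{\dot w_\sigma}\le\frac{\|w_\sigma\|_2^2}{1-\sigma}.\]
By convexity, $\phi_X(w_1)\le\ip{w_1}g$.
\end{proof}

For $0<\delta\le2^{-1/2}$, let $\xi_\delta=(B_{1-\delta^2}-B_{1-2\delta^2})/\delta$. When we vary $\xi_\delta$, we keep fixed the Brownian bridge on this interval and all increments outside it. Then $Y_{1-\delta^2}$ is a $\delta$-Lipschitz function of $\xi_\delta$, and
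\begin{equation}\label{jbar}
\frac{\partial X}{\partial\xi_\delta}=\delta\bar J_\delta,\qquad\bar J_\delta=\frac1{\delta^2}\int_{1-2\delta^2}^{1-\delta^2}J_{s,1}\,ds,\qquad\E_{1-2\delta^2}\bar J_\delta\succeq P_{1-2\delta^2}.
\end{equation}
Suppose that $\delta\le1/4$ and that $e=\Pi_\delta e$ is $\F_{1-2\delta^2}$-measurable. Then
\begin{equation}\label{persist}
\|(\bar J_\delta-I)e\|_2^2\le2\delta\|e\|_2^2,\qquad\|(I-\Pi_{\delta^4})e\|_2^2\le C\delta\|e\|_2^2.
\end{equation}
The first bound follows by expanding the square, using \eqref{jbar} and $\|\bar J_\delta\|\le1$. The second follows from the first, since Lemma \ref{energy}(a) and (b) give $\|(I-\Pi_{\delta^4})J_{s,1}e\|_2^2\le8\delta^2\|e\|_2^2$ for every $s$ in the interval.

The next lemma constructs a vector which is a free direction not only at $X$, but also at any point coupled to $X$ at a comparable cost. This is the step which fails for the ball.

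\begin{lemma}\label{lift}
Let $M$ be an $\F_{1-2\delta^2}$-measurable matrix with $\|M\|\le1$, and let $r=\E|M|^2$. Let $G$ be a standard Gaussian vector independent of $(M,B)$. There is a random vector $\ell$ with the following properties.

(a) We have $\|\ell\|_2^2\le r$ and $\E\ip\ell{MG}\ge\E\tr(M^TP_{1-2\delta^2}M)$. In particular, $\|\ell-MG\|_2^2\le2\delta r$ if $M=\Pi_\delta M$.

(b) Let $\eta\le\delta/2$. Let $\tilde B$ be a Brownian motion with the same increments as $B$ after time $1-2\eta^2$, these being jointly independent of $M$, $G$ and the earlier parts of both paths. If $\tilde X$ and $\tilde\Pi_\eta$ are defined from $\tilde B$, then
\[\|(I-\tilde\Pi_\eta)\ell\|_2^2\le C\eta\big(\delta^{-d}r+\E\phi_X(\tilde X-X)\big).\]
\end{lemma}

\begin{proof}
Let $Y^*$ be the solution obtained by replacing $\xi_\delta$ with
\[\xi^*=MG+(I-MM^T)^{1/2}\xi_\delta.\]
This vector is again standard Gaussian given $\F_{1-2\delta^2}$. Put $w=(Y^*-\E_GY^*)/\delta$ and $\ell=w_1$, where $\E_G$ averages over $G$ only. By \eqref{jbar}, $\partial\ell/\partial G=\bar J^*_\delta M$. Part (a) follows from the Gaussian Poincar\'e inequality and Gaussian integration by parts.

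We have $\E|\xi^*-\xi_\delta|^2\le2r$, so $R_{1-\delta^2}(Y^*-Y)\le2r$ by Lemma \ref{energy}(c). Since $Y$ does not depend on $G$, Jensen's inequality gives the same bound for $\E_GY^*-Y$. Lemma \ref{doubling} then yields $R_{1-\delta^2}(w)\le C\delta^{-d}r$. It also yields
\[\ell^T\nabla^2W(\tilde X)\ell\le C\big(\phi_X(\ell)+\phi_X(\tilde X-X)\big).\]
Part (b) now follows from Lemma \ref{energy}(a), applied to $\tilde B$ and to $w$ on $[1-2\eta^2,1]$.
\end{proof}

\subsection{Tensors in the Free Directions}

The $i$-th \emph{marginal} of a tensor $\Theta$ is the matrix $\Theta_{(i)}\Theta_{(i)}^T$, where $\Theta_{(i)}$ is $\Theta$ arranged with its $i$-th index as the row index. Its trace is $|\Theta|^2$. Applying an orthogonal projection in another index can only decrease it in the semidefinite order.

\begin{lemma}\label{vanish}
Let $f$ have degree at most $m$, put $F_j=\nabla^jf(X)$, and assume that $\|F_j\|_2\le1$ for all $j\ge0$. Then, for $k\le m$ and $\delta\le1/4$,
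\[s_k(\delta):=\E|\Pi_\delta^{\otimes k}F_k|\le K\big(\sqrt\delta+\delta^{-C}\|F_0\|_2\big).\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. By induction it suffices to prove
\begin{equation}\label{recursion}
s_k(\delta)\le K\big(\sqrt\delta+\delta^{-3}s_{k-1}(\eta)\big),\qquad\eta=\delta^{4d+8}.
\end{equation}

\emph{Step 1: choosing a test tensor.} Let $\sigma=1-2\delta^2$. The Poincar\'e inequality for $\mu_{\sigma,Y_\sigma}$ gives $\|F_k-\E_\sigma F_k\|_2\le2\delta$. Hence $s_k(\delta)\le\E\ip{F_k}\Theta+2\delta$ for an $\F_\sigma$-measurable tensor with $\Theta=\Pi_\delta^{\otimes k}\Theta$ and $|\Theta|\le1$.

Sort the nonzero eigenvalues of each marginal of $\Theta$ into the classes $(2^{-j-1},2^{-j}]$, for $0\le j\le\lceil\log_2n\rceil$. The last class also receives all smaller nonzero eigenvalues. Class $j$ has at most $2^{j+1}$ members. Applying the corresponding spectral projections in all $k$ indices splits $\Theta$ into $(C\log n)^k$ pieces.

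It suffices to treat one piece, which we again call $\Theta$. Since $F_k$ is symmetric, we may assume that the first index has the smallest $j$. Put $r=2^j$. Then every marginal of $\Theta$ is at most $I/r$, and the range $S$ of the first marginal has dimension at most $2r$.

\emph{Step 2: integrating by parts.} Take a fresh standard Gaussian vector, and exchange its component in $S$ with that of $\xi_\delta$. This turns $B$ into a Brownian motion $B'$, and turns the fresh vector into a standard Gaussian vector $G$ independent of $B'$. Primes will denote objects defined from $B'$. By Lemma \ref{energy}(c),
\begin{equation}\label{close}
\E\phi_{X'}(X-X')\le4r.
\end{equation}
Obtain $\Theta'$ from $\Theta$ by applying $\Pi'_{\delta^4}$ in every index but the first. By \eqref{persist} for $B'$, we have $\|\Theta'-\Theta\|_2\le C\sqrt\delta$.

Let $U=\Theta'[G]$ be the contraction in the first index. Given $B'$, the point $X$ is a function of the component of $G$ in $S$, with derivative $\delta\bar J_\delta$. Gaussian integration by parts gives
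\[\E\ip{F_{k-1}}U=\delta\,\E\ip{F_k}{(\bar J_\delta\otimes I^{\otimes(k-1)})\Theta'}.\]
Using \eqref{persist} for $B$, we conclude that
\begin{equation}\label{parts}
\E\ip{F_k}\Theta\le\delta^{-1}\E\ip{F_{k-1}}U+C\sqrt\delta.
\end{equation}

\emph{Step 3: $U$ lies in the free directions at $X$.} Fix an index $i\ge2$. Contract the indices of $\sqrt r\,\Theta'$ other than $1$ and $i$ with an independent standard Gaussian tensor. This gives a matrix $M_0$ with row index $i$. The mean square of the result of applying $I-\Pi_\eta$ to index $i$ of $U$ equals $r^{-1}\|(I-\Pi_\eta)M_0G\|_2^2$.

Given $\Theta'$, the matrix $M_0$ is centered Gaussian, and the means of $M_0M_0^T$ and $M_0^TM_0$ are at most $I$. Hence $\PP(\|M_0\|>t)\le2ne^{-t^2/2}$ \cite{Tro}, which is at most $\delta^8$ for $t=C\log(n/\delta)$. Put $M=t^{-1}M_0\mathbf 1\{\|M_0\|\le t\}$. As $\E|M_0|^4\le3r^2$, we have $\|(M_0-tM)G\|_2^2\le2r\delta^4$.

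Now apply Lemma \ref{lift} to $B'$ at scale $\delta^4$, with $\tilde B=B$. Since $M=\Pi'_{\delta^4}M$ and $\E|M|^2\le r$, its two parts and \eqref{close} give
\[\|(I-\Pi_\eta)MG\|_2^2\le Cr\delta^4+Cr\eta\delta^{-4d}\le Cr\delta^4.\]
Summing over $i$ shows that $\|U-\Pi_\eta^{\otimes(k-1)}U\|_2\le Ct\delta^2$. We also have $\E|U|^4\le3$. Splitting according to whether $|U|\le\delta^{-2}$, we obtain
\[\E\ip{F_{k-1}}U\le\E\big[|\Pi_\eta^{\otimes(k-1)}F_{k-1}|\,|U|\big]+Ct\delta^2\le\delta^{-2}s_{k-1}(\eta)+Ct\delta^2.\]
Together with \eqref{parts} and $t\delta\le C\sqrt\delta\log n$, this proves \eqref{recursion}.
\end{proof}

\begin{lemma}\label{visible}
For every deterministic $k$-tensor $A$ with $|A|=1$, $k\le m$, and every $\delta\le1/4$,
\[\E|\Pi_\delta^{\otimes k}A|\ge(4\kappa)^{-2k}-C\kappa^2\sqrt\delta.\]
\end{lemma}

\begin{proof}
Put $\lambda=1/(4\kappa^2)$ and $\sigma=1-2\delta^2$. For a deterministic subspace $S$ of dimension $r$, compress $\Pi_\delta$ to $S$. Let $M_S$ be the projection onto the eigenvectors of this compression with eigenvalue below $\lambda$. We first show that
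\begin{equation}\label{few}
\beta:=\E\tr M_S\le C\kappa^2\sqrt\delta\,r.
\end{equation}

Let $G_0$ and $G_1$ be fresh standard Gaussian vectors in $\R^n$ and in $S$, respectively. Put $\psi=M_SG_0$ and $\zeta=\psi+\delta^{1/4}G_1$. The mutual information satisfies $\mathsf I(\zeta;B)\le\mathsf I(\zeta;\psi)\le r/(2\sqrt\delta)$. By F\"ollmer's entropy formula \cite{Fol,Leh}, applied conditionally on $\zeta$, we can write
\[dB_s=dB'_s+h_s\,ds,\qquad\tfrac12\E\int_0^1|h_s|^2ds=\mathsf I(\zeta;B).\]
Here $B'$ is a Brownian motion in the filtration enlarged by $\zeta$, and in particular it is independent of $\zeta$. Also $h_s=0$ for $s>\sigma$.

We have $\E\int\ip uh\,ds=\E\int\ip u{dB}-\E\int\ip u{dB'}=0$. Moreover, $(X,u)$ and $(X',u')$ have the same law, and $X-X'=\int(h+u-u')\,ds$. Therefore
\begin{align*}
\E\phi_{X'}(X-X')&=-\E\ip{\nabla W(X')}{X-X'}=\E\int_0^1\ip{u'}{h+u-u'}\,ds\\
&\le\frac12\E\int_0^1\big(|h+u|^2-|u'|^2\big)ds=\mathsf I(\zeta;B)\le\frac r{2\sqrt\delta}.
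\end{align*}

Draw $(M,G)$ afresh from the conditional law of $(M_S,G_0)$ given $\zeta$. Then $M$, $G$ and $B'$ are independent. Both $MG$ and $\psi$ are at $L^2$ distance $\delta^{1/4}\sqrt r$ from $\zeta$. Apply Lemma \ref{lift} to $B'$ at scale $2^{-1/2}$, with $\tilde B=B$ and $\eta=\delta$. Since $P_0\succeq I/\kappa$, we get
\begin{align*}
\frac\beta\kappa\le\E\ip\ell{MG}&=\E\ip\ell{MG-\psi}+\E\ip\ell{\Pi_\delta\psi}+\E\ip{(I-\Pi_\delta)\ell}\psi\\
&\le\sqrt\beta\,\big(2\delta^{1/4}\sqrt r+\sqrt{\lambda\beta}+C\delta^{1/4}\sqrt r\big).
\end{align*}
As $\sqrt\lambda=1/(2\kappa)$, this proves \eqref{few}.

Now let $A_j$ be $A$ with $\Pi_\delta$ applied in its first $j$ indices. Let $H_0$ and $H$ be the $j$-th marginals of $A$ and of $A_{j-1}$. Then $H\preceq H_0$, $|A_{j-1}|^2=\tr H$ and $|A_j|^2=\tr(\Pi_\delta H)$. For $t>0$, let $H^t$ be the spectral projection of $H$ for $(t,\infty)$, and let $S_t$ be the spectral subspace of $H_0$ for $(\lambda t/16,\infty)$.

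A unit vector $e$ in the range of $H^t$ satisfies $ee^T\preceq H_0/t$. So its component orthogonal to $S_t$ has length at most $\sqrt\lambda/4$. If in addition $M_{S_t}e=0$, then $|\Pi_\delta e|\ge\sqrt\lambda/2$. Consequently
\[\tr(\Pi_\delta H^t)\ge\frac\lambda4\big(\tr H^t-\tr M_{S_t}\big).\]
We integrate over $t$, using \eqref{few} and $\int_0^\infty\dim S_t\,dt=16/\lambda$, and obtain
\[\E|A_j|^2\ge(4\kappa)^{-2}\,\E|A_{j-1}|^2-C\kappa^2\sqrt\delta.\]
The lemma follows by iteration, since $|A_k|\ge|A_k|^2$.
\end{proof}

\subsection{Bounding the Gradient}\label{sub-gradient}

\begin{proof}[Proof of Theorem \ref{bernstein}]
First assume \eqref{strong}. Let $a_k=\|\nabla^kf(X)\|_2$, normalized so that $\max_{k\ge0}a_k=1$. Put $A=\E\nabla^kf(X)$. The Poincar\'e inequality gives $\|\nabla^kf(X)-A\|_2\le a_{k+1}$. For $\delta\le(C\kappa)^{-C}$, Lemmas \ref{visible} and \ref{vanish} yield
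\[a_k\le|A|+a_{k+1}\le K\big(s_k(\delta)+a_{k+1}\big)\le K\big(\sqrt\delta+\delta^{-C}a_0+a_{k+1}\big).\]
Since $a_{m+1}=0$, downward induction gives $1\le K(\sqrt\delta+\delta^{-C}a_0)$, with $K$ independent of $\delta$. Take $\delta$ to be a sufficiently large negative power of $\kappa\log n$. We conclude that $a_1\le(\kappa\log n)^Ca_0$.

Now let $V$ be well placed, and take $s=\log^{-3}n$. On the event $\tau>s$ of Lemma \ref{covariance}, the measure $\mu_{s,Y_s}$ has covariance at least $I/4$, and its potential has Hessian at least $sI$. After rescaling it satisfies \eqref{strong} with $\kappa=4/s$. Hence
\[\|\nabla f\|_2^2\le(\log n)^C\|f\|_2^2+\PP(\tau\le s)^{1/2}\|\nabla f\|_4^2.\]
Fixed $L^p$ norms of a polynomial of bounded degree are comparable under any log-concave measure \cite{CW}, so $\|\nabla f\|_4\le C\|\nabla f\|_2$. As $\PP(\tau\le s)$ is negligible, this proves \eqref{eq-bern}.

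It remains to bound $\cN$. From here on, $K$ denotes a quantity bounded by $(\log n)^C$, and $\Theta$ denotes a tensor field whose entries are polynomials of bounded degree. If $\Theta$ is a vector field, then $g=\ip{\nabla V}\Theta-\operatorname{div}\Theta$ is a polynomial. Integration by parts and \eqref{eq-bern} give $\|g\|_2^2=\E\ip{\nabla g}\Theta\le K\|g\|_2\|\Theta\|_2$. A second integration by parts gives
\[\E\ip\Theta{\nabla^2V\,\Theta}=\|g\|_2^2-\E\tr\big((\nabla\Theta)^2\big)\le K\|\Theta\|_2^2.\]
Apply Cauchy--Schwarz for this nonnegative form to $\Theta$ and $\nabla^2V\,\Theta$. We obtain the case $i=j=1$ of
\begin{equation}\label{flat}
\|\nabla^{i+j}V[\Theta]\|_2\le K\|\Theta\|_2\qquad\text{for fields $\Theta$ of $i$-tensors}.
\end{equation}
The case $(i,j)$ implies the case $(i,j+1)$, by the product rule and \eqref{eq-bern}. It also implies the case $(j,i)$: for a field $\Theta$ of $j$-tensors, $\Theta'=\nabla^{i+j}V[\Theta]$ satisfies $\|\Theta'\|_2^2=\E\ip\Theta{\nabla^{i+j}V[\Theta']}$. So \eqref{flat} holds for all $i,j\ge1$. Taking $\Theta$ constant shows that every flattening of $\E\nabla^kV(X)$ has operator norm at most $K$.

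Huang and Tropp \cite{HT} proved that, for a measure with Poincar\'e constant $\alpha$, a smooth symmetric matrix function $M$ and $q\ge2$,
\[\big(\E\tr\,((M-\E M)^2)^{q}\big)^{1/2q}\le Cq\sqrt\alpha\,\Big(\E\tr\Big(\sum_i(\partial_iM)^2\Big)^q\Big)^{1/2q}.\]
Apply this to the symmetric dilation of a flattening of $\nabla^kV$. Let $\cN_k$ be the largest norm of a flattening of $\nabla^kV(X)$. Then $\|\sum_i(\partial_iM)^2\|\le\cN_{k+1}^2$, and $M$ has size at most $2n^d$. Thus $\|\cN_k\|_p\le K+Kp\|\cN_{k+1}\|_p$ for $p\ge\log n$. Since $\cN_{d+1}=0$, the theorem follows.
\end{proof}

\section{Correlation Decay}\label{sec-decay}

In this section $V$ is well placed. We show that $X$ is almost uncorrelated with Wiener chaos of high degree, and we deduce that some polynomial drift is nearly optimal.

\subsection{Computation of Derivatives}

We regard $\nabla^jb(s,y)$ as an operator from $j$-tensors to $\R^n$. Note that $\cN$ also bounds the flattenings of $\nabla^kW$ for $k\ge2$.

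\begin{lemma}\label{drift}
Suppose that $\nu=\mu_{s,y}$ has Poincar\'e constant at most $\Gamma$, where $\Gamma\ge1$. Then, for $j\ge1$,
\[\|\nabla^jb(s,y)\|\le j!\,\big(Cj\Gamma\|\cN\|_{L^{2j}(\nu)}\big)^{j+1}.\]
\end{lemma}

\begin{proof}
Let $\rho_z(x)$ be $e^{W(x)-W(x+z)}$, normalized to have $\nu$-mean one. A change of variables gives
\[b(s,y+z)=-\int\nabla W(x+z)\rho_z(x)\,d\nu(x).\]
Let $\rho^{(k)}$ be the $k$-th derivative of $\rho_z$ at $z=0$. It has mean zero for $k\ge1$. For a symmetric $k$-tensor $A$, the product rule gives
\[\nabla_x\,\rho^{(k)}[A]=-\sum_{i=1}^k\binom ki\nabla^{i+1}W\big[\rho^{(k-i)}[A]\big].\]

For $k\le j$, let $\lambda_k$ be the supremum of $\|\rho^{(k)}[A]\|_{L^{2j/k}(\nu)}/k!$ over $|A|=1$, so that $\lambda_0=1$. By Minkowski's inequality the same bound holds when $A$ has extra, uncontracted indices. The Poincar\'e inequality implies $\|g\|_q\le Cq\sqrt\Gamma\|\nabla g\|_q$ for mean zero $g$ and $q\ge2$. With H\"older's inequality we obtain
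\[\lambda_k\le Cj\Gamma\|\cN\|_{L^{2j}(\nu)}\sum_{i=1}^k\frac{\lambda_{k-i}}{i!},\qquad\text{and so}\qquad\lambda_k\le\big(Cj\Gamma\|\cN\|_{L^{2j}(\nu)}\big)^k.\]

Finally,
\[\nabla^jb[A]=-\sum_{i=0}^j\binom ji\int\nabla^{i+1}W\big[\rho^{(j-i)}[A]\big]d\nu.\]
The terms with $i\ge1$ are bounded by H\"older's inequality. The term with $i=0$ is a covariance. It is bounded by Cauchy--Schwarz, since $\ip e{\nabla W}$ has variance at most $\Gamma\|\cN\|_{L^2(\nu)}^2$ for unit vectors $e$.
\end{proof}

\begin{theorem}[Decay]\label{decay}
For some $m_0\le(\log n)^C$, the projection $X_{>m_0}$ of $X$ onto the Wiener chaoses of degree greater than $m_0$ has negligible $L^2$ norm.
\end{theorem}

\begin{proof}
Let $k=\lceil\log^2n\rceil$ and
\[\Lambda=\Big(Ck\Gamma\sup_{s<1}\big(\E_s\cN(X)^{2k}\big)^{1/2k}\Big)^2.\]
Lemmas \ref{covariance} and \ref{drift} give $\|J_{s,t}\|\le\Lambda$ and $\|\nabla^jb(s,Y_s)\|\le j!\Lambda^j$ for $j\le k$. Theorem \ref{bernstein}, Lemma \ref{covariance} and Doob's inequality give $\|\Lambda\|_{8k}\le K$.

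Let $\mathrm D^lY_t$ be the $l$-th derivative of $Y_t$ along the Cameron--Martin space $\mathcal H$, regarded as an operator $\mathcal H^{\otimes l}\to\R^n$. Put $y_l=\sup_t\|\mathrm D^lY_t\|/l!$. The first derivative has kernel $J_{s,t}$, so $y_1\le\Lambda$. For $2\le l\le k$, differentiate the equation for $Y$ a total of $l$ times, and use $J_{s,t}$ to solve for the linear term. This gives
\[y_l\le\Lambda\sum_{j=2}^l\Lambda^j\sum_{\substack{l_1+\dots+l_j=l\\l_1,\dots,l_j\ge1}}y_{l_1}\cdots y_{l_j}.\]
Unfolding the recursion bounds $y_k$ by a sum over plane trees with $k$ leaves, in which no vertex has exactly one child. There are at most $6^k$ such trees, and each has fewer than $2k$ vertices and fewer than $2k$ edges. So $y_k\le6^k\Lambda^{4k}$.

An operator into $\R^n$ has Hilbert--Schmidt norm at most $\sqrt n$ times its operator norm. Thus $X$ lies in the Gaussian Sobolev space of order $k$, and $\|\mathrm D^kX\|_2\le\sqrt n\,K^k$. On the chaos of degree $l$ one has $\|\mathrm D^kF\|_2^2=l(l-1)\cdots(l-k+1)\|F\|_2^2$. Therefore
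\[\|X_{>m_0}\|_2^2\le nK^{2k}(m_0-k)^{-k},\]
which is at most $n4^{-k}$ for $m_0=k+\lceil4K^2\rceil$.
\end{proof}

\subsection{Polynomial Drifts}

Let $N=4^{\lceil\log^2n\rceil}$, and let $g_1,\dots,g_N$ be the normalized increments of $B$ over the intervals of length $1/N$. A \emph{polynomial drift of degree $D$} is a process which, on each interval $[j/N,(j+1)/N)$, equals a polynomial of degree at most $D$ in $g_1,\dots,g_j$.

\begin{proposition}\label{control}
There is a polynomial drift $v$ of degree $D\le(\log n)^C$ such that $\|v_s\|_2\le n^C$ for all $s$, and $\cE(v)-\cE(u)$ is negligible.
\end{proposition}

\begin{proof}
Let $p=2d^2$. We first construct a polynomial $\hat X$ of degree at most $K$ in $g_1,\dots,g_N$ such that
\begin{equation}\label{approx}
\|\hat X-X\|_2\text{ is negligible},\qquad\|\hat X\|_p\le n^C.
\end{equation}
Simply truncating the chaos expansion would not give the second bound.

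Let $T_z$ multiply the chaos of degree $l$ by $z^l$. By Stein's theorem on symmetric Markov semigroups \cite{Ste}, $T_z$ is a contraction on $L^p$ when $z=\pm e^{-w}$ and $|\arg w|<\pi/p$. For a small constant $\beta>0$, the function $\varphi(z)=\tanh(\beta\operatorname{artanh}z)$ maps the unit disc onto a thin lens with vertices $\pm1$, all of whose nonzero points have this form. So $z\mapsto T_{\varphi(z)}X$ is analytic on the disc and bounded by $\|X\|_p$ in $L^p$. Its $l$-th Taylor coefficient has norm at most $\|X\|_p$, and has degree at most $l$ because $\varphi(0)=0$.

Put $\theta=1-1/(m_0\log n)$. Every $z\in[0,\theta]$ equals $\varphi(r)$ for some $0\le r\le1-1/K$. Truncating the Taylor series shows that $T_zX$ is within negligible $L^p$ distance of a function of degree at most $K$.

Let $j=\lceil\log_2n\rceil$. By Theorem \ref{decay}, the right side of
\[\|(I-T_\theta)^jX\|_2\le(\log n)^{-j}\|X\|_2+\|X_{>m_0}\|_2\]
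is negligible. Also, $X-(I-T_\theta)^jX$ is a linear combination of $T_\theta X,\dots,T_{\theta^j}X$, with coefficients of total size at most $2n$. Replacing each term by its approximation gives a function of degree at most $K$ which satisfies \eqref{approx}.

Let $\hat X$ be the conditional expectation of this function given $g_1,\dots,g_N$. The kernel $J_{s,1}$ of $\mathrm DX$ is $\Lambda^2$-Lipschitz in $s$, since $\partial_sJ_{s,1}=-J_{s,1}\nabla b(s,Y_s)$. The Gaussian Poincar\'e inequality for the bridges then gives
\[\|X-\E[X\mid g_1,\dots,g_N]\|_2\le\sqrt n\,K/N.\]
So $\hat X$ satisfies \eqref{approx} as well.

Expand $\nabla V$ around $X$ and take expectations. By $\E\nabla V(X)=0$ and Theorem \ref{bernstein}, the nonconstant coefficients of $V$ are at most $n^C$. Put $F=-\nabla W(X)$ and $\hat F=-\nabla W(\hat X)$. By \eqref{approx}, both are bounded by $n^C$ in $L^{2d}$, and $\|\hat F-F\|_1$ is negligible. Hence $\|\hat F-F\|_2$ is negligible.

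Take $v_s=\E_{\lfloor Ns\rfloor/N}\hat F$. Since $u_s=\E_sF$ is a martingale,
\[\int_0^1\|v_s-u_s\|_2^2\,ds\le2\|\hat F-F\|_2^2+2\|F\|_2^2/N,\]
which is negligible. Both drifts are bounded by $n^C$ in $L^{2d}$. By Cauchy--Schwarz, $\cE(v)-\cE(u)$ is negligible too.
\end{proof}

\section{The Approximation Algorithm}\label{sec-alg}

Algorithm \ref{alg-placed} handles well placed inputs. Algorithm \ref{alg-main} calls it repeatedly to find such a position, in the manner of randomized annealing \cite{LV}.

\begin{algorithm}[ht]
\caption{PlacedZ}\label{alg-placed}
\KwData{A well placed convex polynomial $V$}
\KwResult{An estimate of $\log Z(V)$}
Let $v$ be a polynomial drift of degree $D$ with unknown Hermite coefficients\;
Expand $\cE(v)$ as a polynomial in these coefficients\;
Compute its minimum $\tilde\cE$ over coefficients in $[-N,N]$, to accuracy $n^{-11}$\;
\Return{$\frac n2\log(2\pi)-\tilde\cE$}
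\end{algorithm}

\begin{lemma}\label{placed}
For large $n$, Algorithm \ref{alg-placed} has error at most $n^{-10}$ and runs in time $L^C\exp(\log^Cn)$.
\end{lemma}

\begin{proof}
We use products of monic Hermite polynomials. They are orthogonal and have norm at least one, so the drift of Proposition \ref{control} is feasible. The error bound follows from \eqref{variational}.

There are $(nN)^{O(D)}$ unknowns. The objective is a convex polynomial of degree at most $d$ in them. Its coefficients are rational, since $N$ is a square, and they can be computed exactly from Gaussian moments. The ellipsoid method \cite{GLS} minimizes it over the cube in time polynomial in its size.
\end{proof}

\begin{algorithm}[ht]
\caption{ApproxZ}\label{alg-main}
\KwData{A convex polynomial $V$ with $Z(V)<\infty$}
\KwResult{An estimate of $\log Z(V)$}
Normalize $V$ as in \eqref{rounded}, and put $V_\lambda=(1-\lambda)|x|^2/2+\lambda V$\;
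Let $T$ be the identity map\;
\For{$\lambda=0,\,n^{-C},\,2n^{-C},\dots,1$}{
Estimate the mean and covariance of $e^{-V_\lambda\circ T}$ by calls to PlacedZ\;
Update the affine map $T$ to make this measure nearly isotropic\;
}
\Return{$\mathrm{PlacedZ}(V\circ T)+\log|\det T|$, corrected for the normalization}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
The matrix in \eqref{growth} is rational and has polynomial bit length. Hence $V(x)\ge2^{-L^C}|x|^2-2^{L^C}$. The ellipsoid method therefore finds, in polynomial time, a point $x_*$ with $V(x_*)\le\min V+1$. Subtract $V(x_*)$ from $V$. The weak L\"owner--John algorithm \cite{GLS} then gives a rational affine change of variables after which
\begin{equation}\label{rounded}
V\ge-1,\qquad\{|x|\le1\}\subseteq\{V\le1\}\subseteq\{|x|\le n^2\}.
\end{equation}

Convexity along rays from $x_*$ gives $V_\lambda(x)\ge|x|/(3n^2)-3$. Since $|V_\lambda|\le1$ on the unit ball, both $|V_\lambda(x)|$ and $\|\nabla^2V_\lambda(x)\|$ are at most $C(1+|x|)^d$. It follows that each fixed moment of $\mu_\lambda\propto e^{-V_\lambda}$ is polynomially bounded in $n$. The Cram\'er--Rao inequality gives
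\[\Cov(\mu_\lambda)\succeq(\E\nabla^2V_\lambda)^{-1}\succeq n^{-C}I.\]
The $\lambda$-derivative of a moment is a covariance with $|x|^2/2-V$. So the mean and covariance of $\mu_\lambda$ are $n^C$-Lipschitz in $\lambda$.

We claim that each iteration starts with $e^{-V_\lambda\circ T}$ having mean within $1/4$ of $0$, and covariance within $1/4$ of $I$ in operator norm. This holds at $\lambda=0$. When it holds, the exponential tails of log-concave measures show that $V_\lambda\circ T-\ip\theta\cdot$ is well placed for $|\theta|\le n^{-2}$. They also show that the third directional derivatives of its log-partition function in $\theta$ are bounded.

Finite differences with step $n^{-3}$, computed by Lemma \ref{placed}, thus give every entry of the mean and covariance to within $Cn^{-3}$. We update $T$ so that both errors in the claim are at most $1/8$. All the maps $T$ and their inverses have coefficients bounded by $n^C$, so we can round them to $O(\log n)$ bits. Increasing $\lambda$ by a sufficiently small power of $n$ preserves the claim.

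The algorithm makes polynomially many calls on inputs of polynomial length, and its final error is below $1/n\le\epsilon$. Padding the dimension to at least $1/\epsilon$, as in Section \ref{model}, gives the stated running time.
\end{proof}

\section{From Integrals to Volumes}\label{sec-vol}

For a convex form $V$ of degree $d$, the volume of $\{V\le1\}$ is $Z(V)$ divided by the value of the gamma function at $1+n/d$. In general we have to invert a Laplace transform. We use Lemma \ref{doubling} once more to show that the inversion is stable.

\begin{proof}[Proof of Theorem \ref{volume}]
Put $h=n/\epsilon$, and let $C_0$ be a large constant. If $n\le C_0\log h$, we round the body by the L\"owner--John algorithm and count the points of a grid, in time $L^Ch^{O(n)}$. So assume $n>C_0\log h$.

Let $A(t)=\Vol\{V\le t\}$, and for $\operatorname{Re}\beta>0$ let
\[Z_\beta=\int e^{-\beta V}=\beta\int e^{-\beta t}A(t)\,dt.\]
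Put $t_0=-\min V$, which lies between $2^{-L^C}$ and $2^{L^C}$.

\emph{Decay.} Let $q(r)$ be the restriction of $V+t_0$ to a ray from the minimizer. By Lemma \ref{doubling}, the coefficients of $z\mapsto q(rz)$ are at most $Cq(r)$. Together with convexity, this gives $q\le rq'\le Cq$ and
\[\operatorname{Re}q(re^{i\alpha})\ge(1-C\alpha^2)q(r),\qquad\big|\operatorname{Im}q(re^{i\alpha})-\alpha rq'(r)\big|\le C|\alpha|^3q(r).\]
For real $y$, take $\alpha=-c\operatorname{sign}(y)\min(|y|,1)$. Then
\[\operatorname{Re}\big[(1+iy)q(re^{i\alpha})\big]\ge\gamma q(r),\qquad\gamma=1+c\min(y^2,|y|).\]
At all intermediate angles this real part is at least $q(r)$. So we may pass to polar coordinates and rotate each radial contour by $\alpha$. Since $\gamma q(r)\ge q(\gamma^{1/C}r)$, we obtain, for real $\beta>0$,
\begin{equation}\label{fourier}
|Z_{\beta(1+iy)}|\le\big(1+c\min(y^2,|y|)\big)^{-n/C}Z_\beta.
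\end{equation}
In particular, Fourier inversion applies and gives
\begin{equation}\label{inversion}
A(0)=\frac1{2\pi}\int_\R\frac{Z_{\beta(1+iy)}}{1+iy}\,dy.
\end{equation}

\emph{Choice of $\beta$.} By the Brunn--Minkowski inequality, $A^{1/n}$ is concave on $[-t_0,\infty)$. Its tangent at $0$ gives $A(t)\le A(0)(1+\beta_*t/n)_+^n$ for some $\beta_*$. The bounds $q\le rq'\le Cq$ show that $n/(Ct_0)\le\beta_*\le n/t_0$. Integrating and using Stirling's formula, we get, for $x>0$,
\begin{equation}\label{chernoff}
A(0)\le Z_{x\beta_*}\le3\sqrt n\,e^{n(x-1-\log x)}A(0).
\end{equation}

Let $\Omega=C_1\sqrt{(\log h)/n}$, where $C_1$ is large and $C_0$ is then chosen so that $\Omega\le1/20$. Let $\beta$ run over a geometric grid of ratio $1+1/n$ covering all possible values of $\beta_*$. Estimate $\log Z_\beta$ and $\log Z_{\beta(1\pm10\Omega)}$ by Theorem \ref{main}. By \eqref{chernoff}, the least $Z_\beta$ on the grid determines $A(0)$ within a factor $C\sqrt n$. Applying \eqref{chernoff} at the grid point nearest to $\beta_*$ shows that we can therefore find a grid point with
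\[Z_\beta\le n^2A(0),\qquad Z_{\beta(1\pm10\Omega)}\le h^CA(0).\]

\emph{Interpolation.} For this $\beta$, \eqref{fourier} shows that the range $|y|>\Omega$ contributes at most $\epsilon A(0)/4$ to \eqref{inversion}. By log-convexity on the real axis, $g(z)=Z_{\beta(1+z)}$ is bounded by $h^CA(0)$ on the disc $|z|\le10\Omega$.

Interpolate $g$ at $k$ equally spaced points of $[-\Omega,\Omega]$. By Hermite's remainder formula, the error on $|z|\le\Omega$ is at most $C(2/9)^kh^CA(0)$. So $k=O(\log h)$ points suffice. The Lagrange basis polynomials are bounded by $C^k=h^{O(1)}$ on this disc. It is thus enough to know the $k$ values to relative accuracy $h^{-O(1)}$, which Theorem \ref{main} provides. Inserting the interpolant into \eqref{inversion} and integrating over $|y|\le\Omega$ gives $A(0)$ to relative error $\epsilon/2$.
\end{proof}

\end{document}
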